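# An Exact Equivalence of Constant Advice and Barely Random Algorithms for Bounded Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm with $b$ advice bits is a collection of $K=2^b$ deterministic algorithms, of which an oracle picks the best one for the input at hand. A barely random algorithm has to pick blindly. For task systems with bounded costs, online learning is known to replace the oracle by randomization. It loses a factor $1+\varepsilon$ and uses random bits throughout the computation.

We show that one blind choice among $K$ algorithms is exactly as powerful as the oracle. In every task system with bounded transition and processing costs, and for every $K$, the optimal competitive ratio with $K$ advice values equals the optimal ratio of a probability distribution on $K$ deterministic algorithms. The same holds for all repeatable online minimization problems with finitely many answers per request. The distribution may be biased, and we determine the exact worst-case price of using fair coins instead. We also characterize all trade-offs between constant advice and competitive ratio that bounded task systems can have. Finally, we determine the optimal ratio with $b$ advice bits for two problems. For two-state sleep management, we determine it exactly. For paging with cache size $k$, we determine it within an additive 1 for all $b$, and exactly if $k\ge 2^b(2^b-1)$.

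## 1 Introduction

An online algorithm receives its input one request at a time and must answer each request before it sees the next. Its *competitive ratio* compares its cost to that of an optimal offline solution. Two resources are commonly used to lower this ratio. The first is randomness, and an algorithm that needs only a bounded amount of it is called *barely random* [23]. The second is *advice*, that is, bits supplied by an oracle that knows the entire input [6, 13, 14, 16]. The number of advice bits needed for a given ratio is used as a measure of how much one has to know about the future.

An oracle can always supply the best random string, so advice is at least as strong as the same amount of randomness. Even unlimited randomness can often be replaced by logarithmically many advice bits [5]. In the other direction, Blum and Burch [2] used online learning to combine finitely many algorithms for a metrical task system. Böckenhauer, Geulen, Komm, and Unger [4] converted algorithms with constant or slowly growing advice into randomized algorithms for task systems with bounded switching costs. Mikkelsen [22] handled all sublinear advice for a class of repeatable problems that includes the finite metrical task systems.

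These conversions lose a factor $1+\varepsilon$, and they compare advice with *unlimited* randomness. They therefore do not say what one, two, or ten advice bits are worth, and the lower bounds they transfer never exceed the randomized competitive ratio. More recent work bounds the randomness in terms of the size of the system. Cosson and Massoulié [12] show that $N^2/\varepsilon$ equally likely algorithms come within a factor $1+\varepsilon$ of any randomized algorithm for a metrical task system with $N$ states. Coester and Cosson [11] use $O(\log k)$ random bits for the $k$-server problem on hierarchically separated trees. For paging, Komm and Královič [18] observed that one particular algorithm with advice can be made barely random.

In this paper, we compare equal amounts of the two resources. Let $a_K$ be the optimal ratio when an oracle picks one of $K$ deterministic algorithms. Let $r_K$ be the optimal ratio when one of $K$ algorithms is drawn from a fixed distribution before the first request. Let $u_K$ be the optimal ratio when this distribution must be uniform. Our main result is that

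$$a_K=r_K\qquad\text{for every }K .$$

This holds for repeatable problems with finitely many answers per request (Theorem 1) and for all task systems with bounded transition and processing costs (Theorem 2). For these problems, constant advice helps only because it provides several algorithms. The oracle's knowledge of the input adds nothing to the optimal ratio. In both settings, we obtain the following consequences.

- **Fair coins.** For all $K$ and $M$, we have $u_M-1\le\bigl(1+\frac{K-1}{M}\bigr)(a_K-1)$. The factor is optimal for all $K\ge2$ and $M\ge1$ (Theorem 3).
- **All possible trade-offs.** The sequence $a_K$ is nonincreasing and $K(a_K-1)$ is nondecreasing. Every sequence of reals at least 1 with these two properties occurs in a bounded task system (Theorem 7).

We then apply the equivalence to two problems. For paging, the known bounds on $a_{2^b}$ with $2^b<k$ were $\max\{k/2^b,H_k\}$ from below and $2(k+1)/2^b+3b+1$ from above [6, 22]. Here $H_k$ is the $k$th harmonic number. We prove

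$$u_K=\frac1K\sum_{j=1}^k\Bigl\lceil\frac Kj\Bigr\rceil .$$

The ratio $a_K$ is always within 1 of this value, and equal to it if $k\ge K(K-1)$ (Theorem 4). For two-state sleep management, we find $a_K$ for every $K$ (Theorem 5). In particular, the ratio 1.8 obtained with one advice bit in [3] is optimal.

The proof of the equivalence reverses the roles in [4]: we give the learning algorithm to the *adversary*. Suppose that every weighting of $K$ algorithms fails on some input. The adversary repeatedly plays an input on which the learner's current weighting fails. Since the learner has small regret, all $K$ algorithms fail on the combined input. Because the resulting randomized algorithm does not learn, Theorem 1 also preserves restrictions on feedback and memory (Corollary 1). The argument proves the existence of the distribution, and we make no claim about finding it efficiently.

This argument is related to Blackwell's approachability theorem [1] and to the proof of the minimax theorem by Freund and Schapire [15]. For games on finite graphs, Chatterjee and Velner [10] use a similar reduction from several mean-payoff objectives to a weighted sum. Our notion of repeatability is modeled on Mikkelsen's [22]. His transfer theorem draws the rounds independently from a distribution that is hard for all algorithms. Our rounds depend on the $K$ algorithms under attack, which makes the result sensitive to $K$.

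Section 2 contains the definitions, and Section 3 proves the equivalence. Section 4 treats paging and sleep management. Section 5 extends the method to advice that grows with the input. Section 6 derives general lower bounds and the characterization of all trade-offs.

## 2 Preliminaries

We start with general online problems and then specialize to task systems.

**Definition 1 (Online Minimization Problem).** An *instance* of an online minimization problem $\mathcal P$ is a finite sequence $\delta$ of requests, whose length is denoted by $|\delta|$. A *solution* gives one answer per request. It is either infeasible or has a nonnegative real cost. The infimum of the costs of feasible solutions is $\mathrm{Opt}(\delta)$. A *deterministic online algorithm* $A$ maps each nonempty prefix of an instance to an answer, such that its solution for every instance is feasible. Its cost on $\delta$ is $A(\delta)$.

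We fix a class $\mathcal C$ of deterministic online algorithms for $\mathcal P$. Unless stated otherwise, $\mathcal C$ contains all of them.

**Definition 2 (Bounded Task System).** A *task system* has sets of requests, states, and answers, an initial state $s_0$, transition costs $d(s,s')\ge0$, and processing costs $p(r,s,a)\in\mathbb R_{\ge0}\cup\{\bot\}$. On a request $r$, an algorithm in state $s$ chooses a state $s'$ and an answer $a$ with $p(r,s',a)\ne\bot$, and pays $d(s,s')+p(r,s',a)$. Every request admits such a choice. The system is *bounded* if, possibly after scaling all costs, the processing costs other than $\bot$ are at most 1 and all transition costs are at most some integer $B$.

This is the model of [4]. The three sets may be infinite, and $d$ need not be a metric. The pair $(s',a)$ is the answer in the sense of Definition 1. We bound all costs, whereas [4] bounds only the costs of the experts and of switching between them. The applications in [4] (paging, list accessing, and file allocation, each of a fixed size) are bounded in our sense.

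**Definition 3 (Advice and Mixtures).** Let $\gamma\ge1$. Algorithms $A_1,\dots,A_K\in\mathcal C$ form a *$\gamma$-competitive algorithm with $K$ advice values* if there is a constant $\alpha\ge0$ such that

$$\min_i A_i(\delta)\le\gamma\,\mathrm{Opt}(\delta)+\alpha \tag{1}$$

for all instances $\delta$. A *$K$-mixture* consists of $A_1,\dots,A_K\in\mathcal C$, not necessarily distinct, and a probability vector $\lambda$. It is *$\gamma$-competitive* if (1) holds with $\sum_i\lambda_iA_i(\delta)$ in place of the minimum. We write $a_K$, $r_K$, and $u_K$ for the infimum of $\gamma$ over algorithms with $K$ advice values, over $K$-mixtures, and over $K$-mixtures with uniform $\lambda$, respectively.

Thus $b$ advice bits correspond to $a_{2^b}$, and $b$ fair random bits correspond to $u_{2^b}$. Since a minimum is at most an average, we have $a_K\le r_K\le u_K$.

Next, we state what it means that instances can be played one after another.

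**Definition 4 (Repeatability).** The pair $(\mathcal P,\mathcal C)$ is *repeatable with overhead* $\kappa\in\{0,1,2,\dots\}$ if the following holds. For every finite sequence $\pi=(\delta_1,\dots,\delta_m)$ of instances, there is an instance $\langle\pi\rangle$ of length at most $\sum_j(|\delta_j|+\kappa)$, and for every $A\in\mathcal C$ there is a *residual algorithm* $A^\pi\in\mathcal C$, such that

$$\mathrm{Opt}(\langle\pi\rangle)\le\sum_{j=1}^m\mathrm{Opt}(\delta_j)+\kappa m, \tag{2}$$

$$A(\langle\pi\rangle)\ge\sum_{j=1}^m A^{(\delta_1,\dots,\delta_{j-1})}(\delta_j)-\kappa m. \tag{3}$$

For example, online vertex cover is repeatable with overhead 0, by taking disjoint unions of graphs. So is layered graph traversal, by identifying the target of each graph with the source of the next.

**Lemma 1.** *A bounded task system is repeatable with overhead $B$, where $\langle\pi\rangle$ is the concatenation. Moreover, $\mathrm{Opt}(\langle\pi\rangle)\ge\sum_j\mathrm{Opt}(\delta_j)-Bm$.*

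*Proof.* On input $\delta$, let $A^\pi$ choose the states and answers that $A$ chooses on $\delta$ after having served $\langle\pi\rangle$. When we join solutions for the $\delta_j$, or cut a solution for $\langle\pi\rangle$ into pieces, only the first transition of each piece changes. Its cost changes by at most $B$. This gives all three inequalities. ∎

**Definition 5 (Compact Class).** We give the answers the discrete topology and the algorithms the product topology, with one coordinate for each prefix of an instance. We call $\mathcal C$ *compact* if it is compact in this topology.

The cost $A(\delta)$ depends on finitely many coordinates of $A$. It is therefore continuous in $A$, and bounded on every compact class. Feasibility on an instance also depends on finitely many coordinates. By Tychonoff's theorem, the class of all algorithms is thus compact whenever only finitely many answers are possible after each prefix. This notion differs from the one that Mikkelsen [22] calls compactness.

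From online learning, we need only the standard guarantee for exponential weights.

**Fact 1** ([9, Theorem 2.2]). *Let $K,m\ge1$ and $H>0$. There is a deterministic rule that computes a probability vector $\lambda^j$ from $\ell^1,\dots,\ell^{j-1}$ such that, for all $\ell^1,\dots,\ell^m\in[0,H]^K$,*

$$\sum_{j=1}^m\sum_{i=1}^K\lambda^j_i\ell^j_i\le\min_i\sum_{j=1}^m\ell^j_i+H\sqrt{\tfrac12\,m\ln K}.$$

## 3 Barely Random Algorithms from Algorithms with Constant Advice

The given algorithms $A_1,\dots,A_K$ need not have any good mixture. For instance, each of them may behave badly once the first request shows that the oracle would have chosen another one. The following lemma shows that a good weighting exists after a suitable fixed history.

**Lemma 2.** *Let $(\mathcal P,\mathcal C)$ be repeatable with overhead $\kappa$, and let $H>0$, $m\ge1$, and $n\in\mathbb N\cup\{\infty\}$. Suppose that $A_1,\dots,A_K\in\mathcal C$ satisfy (1) on all instances of length at most $m(n+\kappa)$. Then there are a sequence $\pi$ of instances and a probability vector $\lambda$ such that every instance $\delta$ of length at most $n$ satisfies*

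$$\sum_i\lambda_i\min\{A_i^\pi(\delta),H\}\le\gamma\,\mathrm{Opt}(\delta)+(\gamma+1)\kappa+\frac\alpha m+H\sqrt{\frac{\ln K}{2m}}. \tag{4}$$

*Proof.* Assume that every pair $(\pi,\lambda)$ violates (4) on some instance of length at most $n$. We construct $\delta_1,\dots,\delta_m$ as follows. In round $j$, let $\pi_j=(\delta_1,\dots,\delta_{j-1})$, and let $\lambda^j$ be the vector computed by the rule of Fact 1. Choose an instance $\delta_j$ of length at most $n$ on which $(\pi_j,\lambda^j)$ violates (4), and set

$$\ell_i^j=\min\{A_i^{\pi_j}(\delta_j),H\}.$$

Write $R=H\sqrt{\frac12m\ln K}$. Summing the $m$ violated inequalities gives

$$\sum_j\sum_i\lambda_i^j\ell_i^j>\gamma\sum_j\mathrm{Opt}(\delta_j)+(\gamma+1)\kappa m+\alpha+R .$$

The instance $\delta^*=\langle(\delta_1,\dots,\delta_m)\rangle$ has length at most $m(n+\kappa)$. Using Fact 1 together with (3), then (1), and then (2), we get

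$$\begin{aligned}
\sum_j\sum_i\lambda_i^j\ell_i^j&\le\min_iA_i(\delta^*)+\kappa m+R\\
&\le\gamma\,\mathrm{Opt}(\delta^*)+\alpha+\kappa m+R\\
&\le\gamma\sum_j\mathrm{Opt}(\delta_j)+(\gamma+1)\kappa m+\alpha+R .
\end{aligned}$$

This is a contradiction. ∎

For compact classes, we can remove the truncation at $H$ and the error terms at no cost.

**Theorem 1.** *Let $(\mathcal P,\mathcal C)$ be repeatable with overhead $\kappa$, and let $\mathcal C$ be compact. If there is a $\gamma$-competitive algorithm with $K$ advice values, then there is a $K$-mixture $(A_1',\dots,A_K',\lambda)$ with*

$$\sum_i\lambda_iA_i'(\delta)\le\gamma\,\mathrm{Opt}(\delta)+(\gamma+1)\kappa$$

*for all instances $\delta$. In particular, $a_K=r_K$.*

*Proof.* The space of $K$-mixtures is the product of $\mathcal C^K$ and a simplex, so it is compact. For a finite set $D$ of instances and $\zeta>0$, let $F(D,\zeta)$ be the set of mixtures that satisfy the claimed inequality on $D$ up to an additive $\zeta$. This set is closed.

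It is also nonempty. Choose $H$ larger than all costs of algorithms in $\mathcal C$ on $D$. Apply Lemma 2 with $n=\infty$ and with $m$ so large that the last two terms of (4) add up to at most $\zeta$. Then $(A_1^\pi,\dots,A_K^\pi,\lambda)\in F(D,\zeta)$.

Every finite intersection of sets $F(D,\zeta)$ contains another set of this form. By compactness, some mixture lies in all of them. ∎

The mixture stays inside $\mathcal C$, so the theorem also applies to restricted algorithms. Fix a function $o$ on requests and a function $\varphi$ on triples of a request, a state, and an answer. An algorithm for a task system is *$(o,\varphi)$-informed* if each of its choices depends only on the values of $o$ on the requests so far and on the values of $\varphi$ in its own earlier steps. Constant $o$ and $\varphi=p$ give bandit feedback. Under such feedback, an algorithm cannot in general simulate the experts that it does not follow, which the conversion in [4] requires.

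**Corollary 1.** *Consider a bounded task system with finitely many states and answers, and let $A_1,\dots,A_K$ satisfy (1).*

*(a) If all $A_i$ are $(o,\varphi)$-informed, then there is a $\gamma$-competitive $K$-mixture of $(o,\varphi)$-informed algorithms.*

*(b) If all $A_i$ are computed by finite automata with output, then there is a $\gamma$-competitive $K$-mixture in which each member is one of these automata with a possibly different start state.*

*Proof.* (a) The residuals from Lemma 1 of an informed algorithm are informed, because the observations on $\langle\pi\rangle$ are fixed. If an algorithm is not informed, then two finite request sequences witness this. Hence the informed algorithms form a closed, and therefore compact, class.

(b) Starting the given automata in their reachable states yields a finite class that is closed under residuals.

In both cases, Theorem 1 applies. ∎

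For task systems, restarts can take the place of compactness.

**Theorem 2.** *In every bounded task system, $a_K=r_K$ for all $K$.*

*Proof.* Let $A_1,\dots,A_K$ satisfy (1), and let $0<\varepsilon<1$. Set

$$\beta=(\gamma+1)B+1,\qquad C=\beta+(\gamma+1)B,\qquad H=B+1+KC/\varepsilon^2 .$$

Lemma 2 with $n=\infty$ and large $m$ gives $\pi$ and $\lambda$ with

$$\sum_i\lambda_i\min\{A_i^\pi(\tau),H\}\le\gamma\,\mathrm{Opt}(\tau)+\beta\quad\text{for all instances }\tau. \tag{5}$$

Let $I=\{i:\lambda_i\ge\varepsilon/K\}$. The total weight of $I$ is at least $1-\varepsilon$.

We cut the input $\delta$ online into phases $\tau_1,\dots,\tau_q$, of which the last may be incomplete. A phase $\tau$ ends as soon as $A_i^\pi(\tau)\ge KC/\varepsilon^2$ for some $i\in I$. One step costs at most $B+1$, so $A_i^\pi(\tau_j)\le H$ for all $i\in I$ and all $j$.

For $i\in I$, let $A_i'$ run $A_i^\pi$ afresh on each phase. It pays at most $B$ extra per phase. Therefore

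$$\sum_{i\in I}\lambda_iA_i'(\delta)\le Z:=qB+\sum_{j=1}^q\sum_{i\in I}\lambda_iA_i^\pi(\tau_j).$$

By (5) and Lemma 1, we have $Z\le\gamma\,\mathrm{Opt}(\delta)+qC$. Each complete phase contributes at least $(\varepsilon/K)\cdot KC/\varepsilon^2=C/\varepsilon$ to $Z$, so $qC\le\varepsilon Z+C$. Together, these give

$$Z\le\frac{\gamma\,\mathrm{Opt}(\delta)+C}{1-\varepsilon}.$$

Normalizing the weights on $I$ yields a $\gamma/(1-\varepsilon)^2$-competitive mixture of at most $K$ algorithms. Letting $\varepsilon\to0$ shows $r_K\le\gamma$, and hence $r_K\le a_K$. ∎

The weights $\lambda$ need not be uniform. To determine the price of fair coins, we use the following family of examples, which is needed again in Section 6.

**Definition 6 (Announcement System).** Let $L\colon X\times Y\to[0,E]$ be such that every $y$ has some $x$ with $L(x,y)=0$. The task system $\mathcal T(L)$ has requests $Y$, states $X\times X$, an arbitrary initial state, and a single answer. The transition from $(x,x')$ to $(z,z')$ costs 0 if $z=x'$, and $E$ otherwise. Processing $y$ in state $(z,z')$ costs $1+L(z,y)$.

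This system is bounded. We say that an algorithm in state $(x,x')$ has *announced* $x'$. The following three properties are immediate.

1. On instances of length $T$, we have $T\le\mathrm{Opt}\le T+E$.
2. An algorithm that has announced $x'$ pays at least $1+L(x',y)$ for the next request $y$.
3. The *constant algorithm* $x$, which stays in $(x,x)$, pays $1+L(x,y)$ for each request $y$, plus at most $E$ once.

**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, for all $K,M\ge1$,*

$$u_M-1\le\Bigl(1+\frac{K-1}{M}\Bigr)(a_K-1).$$

*For all $K\ge2$, $M\ge1$, and $\gamma\ge1$, equality holds in some finite bounded task system with $a_K=\gamma$.*

*Proof.* Take a $\gamma$-competitive $K$-mixture, and put $W=M+K-1$. Since $\sum_i\lfloor W\lambda_i\rfloor>W-K=M-1$, there are integers $0\le n_i\le W\lambda_i$ with sum $M$. Form the uniform $M$-mixture with $n_i$ copies of $A_i$. All differences $A_i(\delta)-\mathrm{Opt}(\delta)$ are nonnegative, so

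$$\sum_i\frac{n_i}M\bigl(A_i(\delta)-\mathrm{Opt}(\delta)\bigr)\le\frac WM\sum_i\lambda_i\bigl(A_i(\delta)-\mathrm{Opt}(\delta)\bigr)\le\frac WM\bigl((\gamma-1)\mathrm{Opt}(\delta)+\alpha\bigr).$$

The inequality now follows from $r_K=a_K$.

For equality, consider $\mathcal T(L)$ with $X=Y=\{1,\dots,K\}$. Put $\lambda=(M,1,\dots,1)/W$. Let $L(y,y)=(\gamma-1)/\lambda_y$, and let $L(x,y)=0$ for $x\ne y$. The constant algorithms with weights $\lambda$ are $\gamma$-competitive, so $a_K\le\gamma$.

Now take any uniform $M$-mixture. If some member has announced a value $y\ne1$, request $y$. Otherwise, all $M$ members have announced 1, and we request 1. In both cases, the average cost of the step is at least $1+(\gamma-1)W/M$. Hence $u_M-1\ge(\gamma-1)W/M$. Together with the first part, this forces $a_K=\gamma$ and equality. ∎

Thus, replacing $b$ advice bits by $b$ fair random bits multiplies the excess over ratio 1 by at most $2-2^{-b}$. With $s$ further random bits, the factor is below $1+2^{-s}$.

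## 4 Two Applications

By the results above, a lower bound for advice only has to defeat one weighted sum of $K$ algorithms at a time. We use this for paging and for sleep management.

### 4.1 Paging

A paging algorithm keeps $k$ pages from a universe of more than $k$ pages in a cache. Each requested page must be brought into the cache, and loading a page costs 1. This is a bounded task system whose states are the sets of $k$ pages. We start with a full cache, which affects only the additive constant. Define

$$G(k,K)=\frac1K\sum_{j=1}^k\Bigl\lceil\frac Kj\Bigr\rceil .$$

We first construct $K$ algorithms whose average cost is at most $G(k,K)\cdot\mathrm{Opt}$. They share a set $U$ of $k+h$ pages and a chain $S_1\subseteq\dots\subseteq S_h\subseteq U$. Initially, $h=0$ and $U$ is the initial cache. The chain is a form of the known description of optimal cache contents by layers [19, 21]. What is new is the way the $K$ algorithms are spread over it.

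The *width* of $S_r$ is $w_r=|S_r|-r+1$. Algorithm $i$ has pairwise distinct *holes* $x_{i,1}\in S_1,\dots,x_{i,h}\in S_h$, and its cache is $U$ without these holes. The *$r$-load* of a page is the number of algorithms whose $r$th hole is on that page. To *place* $x_{i,r}$ means to put it on a page of $S_r\setminus\{x_{i,1},\dots,x_{i,r-1}\}$ with minimum current $r$-load.

**Algorithm 1 (Balanced Holes).** On a request for a page $p$, execute step 1 or step 2, whichever applies, and then step 3.

1. If $p\notin U$, set $S_{h+1}=U$, then add $p$ to $U$ and increase $h$. Place the new holes $x_{1,h},\dots,x_{K,h}$ one after another.
2. If $p\in U$, delete $p$ from every $S_r$. Then, for $r=1,\dots,h$ in this order, lift every hole $x_{i,r}$ that lies in $\{p,x_{i,1},\dots,x_{i,r-1}\}$, and place the lifted holes one after another.
3. If some width is 1, let $r$ be the largest index with $w_r=1$. Delete the pages of $S_r$ from $U$ and from all later sets. Discard $S_1,\dots,S_r$ with their holes, and renumber the rest.

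**Lemma 3.** *Algorithm 1 is well defined and feasible. If step 1 is executed $N$ times, then the $K$ algorithms together pay at most $N\sum_{j=1}^k\lceil K/j\rceil$.*

*Proof.* We show by induction that, between requests, all widths are in $\{2,\dots,k\}$ and all $r$-loads are at most $\lceil K/w_r\rceil$.

A new set has width $k$, and step 2 lowers each width by at most 1. So all widths are positive whenever a hole is placed. When $x_{i,r}$ is placed, the earlier holes of algorithm $i$ are distinct members of $S_r$, which leaves exactly $w_r$ choices. The other algorithms contribute a total $r$-load of at most $K-1$. Hence some choice has load at most $\lfloor(K-1)/w_r\rfloor=\lceil K/w_r\rceil-1$. Since widths never grow, the load bound is preserved.

In step 3, we have $|S_r|=r$, so $S_r$ consists of the first $r$ holes of every algorithm. This step therefore changes no cache, no remaining hole, and no remaining width. Afterwards, all widths are at least 2. The page $p$ ends up in $U$ and outside all sets of the chain, so it is in every cache.

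It remains to count the costs. In step 1, every algorithm loads only $p$. We charge the total cost $K=\lceil K/1\rceil$ to the new set. In step 2, a hole leaves a page other than $p$ only if an earlier hole of the same algorithm has taken that page. So an algorithm loads at most the page $p$, and only if it had a hole there. We charge the algorithms with $x_{i,r}=p$ to $S_r$. If $S_r$ contained $p$ and had width $j$, this charge is at most $\lceil K/j\rceil$, and the width drops to $j-1$. For each set, this happens at most once for each $j\in\{2,\dots,k\}$. ∎

**Lemma 4.** *If step 1 is executed $N$ times on $\delta$, then $N\le\mathrm{Opt}(\delta)$.*

*Proof.* Let $C$ be the cache of an optimal solution, let $S_0=\emptyset$, and define

$$\Phi=|C\setminus U|+\max_{0\le r\le h}\bigl(r-|S_r\setminus C|\bigr).$$

This potential is nonnegative and initially 0. On each request, we let the optimal solution move first. If it loads a page outside $U$, only the first term can grow. If it loads a page of $U$, only the second term can grow. In both cases, $\Phi$ grows by at most 1. Afterwards $p\in C$, and we consider the three steps.

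In step 1, the first term drops by 1. In terms of the old values of $U$ and $h$, the new candidate for the maximum is $h+1-|U\setminus C|=1-|C\setminus U|\le0$. So $\Phi$ drops by 1.

Step 2 changes no set $S_r\setminus C$, and thus leaves $\Phi$ unchanged.

In step 3, let $z=|C\cap S_r|=r-|S_r\setminus C|$. The first term grows by $z$. The new candidates for the maximum are the old ones with indices $r,\dots,h$, each decreased by $z$. So $\Phi$ does not grow.

Summing over all requests gives $0\le\mathrm{Opt}(\delta)-N$. ∎

For the lower bound, let $P_j(\lambda)$ be the smallest possible weight of the heaviest group when the weights $\lambda_1,\dots,\lambda_K$ are divided into $j$ possibly empty groups.

**Lemma 5.** *The competitive ratio of a mixture with weights $\lambda$ is at least $\sum_{j=1}^kP_j(\lambda)$.*

*Proof.* We ignore algorithms of weight 0 and use only $k+1$ fixed pages. After an arbitrary first request, the input proceeds in phases. At the start of a phase, let $V$ consist of the $k$ pages other than the one requested last.

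Whenever some algorithm misses one of the fixed pages outside $V$, we request that page. Otherwise, every algorithm misses a page of $V$. If $|V|=j$, then some page of $V$ is missed by algorithms of total weight at least $P_j(\lambda)$. We request this page and delete it from $V$. The phase ends when $V$ is empty.

A complete phase costs the mixture at least $\sum_jP_j(\lambda)$. An offline solution can keep out of its cache a page that stays in $V$ longest. Apart from a constant, it then pays at most 1 per phase. If some phase never ends, the mixture has unbounded cost while the offline cost stays bounded. ∎

**Theorem 4.** *For paging with cache size $k$ and every $K\ge1$,*

$$u_K=G(k,K)\qquad\text{and}\qquad G(k,K)-\min\{1,k/K\}<a_K\le G(k,K).$$

*If $k\ge K(K-1)$, then $a_K=G(k,K)$.*

*Proof.* Lemmas 3 and 4 give $a_K\le u_K\le G(k,K)$. For uniform weights, $P_j=\lceil K/j\rceil/K$, so Lemma 5 gives $u_K=G(k,K)$.

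By Theorem 2 and Lemma 5, we have $a_K\ge\inf_\lambda\sum_jP_j(\lambda)$. Every $\lambda$ satisfies $P_j(\lambda)\ge\max\{1/j,1/K\}$. This bound equals $\lceil K/j\rceil/K$ for $j\ge K$, and falls short of it by less than $1/K$ for $j<K$. The strict inequality follows.

For the last claim, write $\max_i\lambda_i=1/K+\xi$ with $\xi\ge0$. For $j\ge K$, we have $P_j(\lambda)\ge1/K+\xi$. For $j<K$, some group has at least $\lceil K/j\rceil$ members. Bounding the weight outside this group gives

$$P_j(\lambda)\ge1-\bigl(K-\lceil K/j\rceil\bigr)\Bigl(\frac1K+\xi\Bigr)\ge\frac{\lceil K/j\rceil}K-(K-1)\xi .$$

If $k\ge K(K-1)$, then summing over $j$ yields

$$\sum_{j=1}^kP_j(\lambda)\ge G(k,K)+\bigl(k-K+1-(K-1)^2\bigr)\xi\ge G(k,K).\qquad∎$$

For example, the optimal ratio is $(k+1)/2$ with one advice bit, $(k+5)/4$ with two bits if $k\ge12$, and $(k+16)/8$ with three bits if $k\ge56$. For all $K\le k$, the proof gives

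$$\frac kK+H_K-1\le a_K<\frac kK+H_K .$$

### 4.2 Sleep State Management

A device goes through idle periods of lengths $x_1,x_2,\dots\ge0$. Staying awake costs 1 per unit of time, sleeping is free, and waking up costs 1. Before each period, an algorithm chooses a threshold $t\in[0,\infty]$, knowing only the earlier periods. For a period of length $x$, it pays $c(t,x)=x$ if $x<t$, and $c(t,x)=t+1$ otherwise. The optimal cost of the period is $\min\{x,1\}$. Under concatenation, this problem is repeatable with overhead 0.

The optimal randomized ratio is $e/(e-1)$ [17], and this is also a lower bound for sublinear advice [22]. Algorithms with constant advice were given by Böckenhauer, Dobson, Krug, and Steinhöfel [3]. Our contribution is the lower bound in the next theorem. We prove the upper bound as well, for completeness.

**Theorem 5.** *For two-state sleep management and every $K\ge1$,*

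$$a_K=r_K=1+\frac1{(1+1/K)^K-1}.$$

*Proof.* Consider thresholds $0\le t_1\le\dots\le t_K\le1$ with weights $\lambda$, and let $F(x)=\sum_{i:\,t_i\le x}\lambda_i$. For $x\in[0,1]$, the expected cost of a period of length $x$ exceeds $x$ by

$$\Delta(x)=\sum_{i:\,t_i\le x}\lambda_i(1+t_i-x)=F(x)-\int_0^xF(y)\,dy .$$

For the upper bound, let $g=1/((1+1/K)^K-1)$, $t_i=i/K$, and $\lambda_i=\frac gK(1+1/K)^{i-1}$. These weights add up to 1. By induction on $i$, we get $\Delta(t_i)=gt_i$. The function $\Delta$ is 0 before $t_1$ and nonincreasing between thresholds, so $\Delta(x)\le gx$ on $[0,1]$. Longer periods cost the same as a period of length 1. Hence $r_K\le1+g$.

For the lower bound, suppose that $K$ advice values achieve some ratio $1+g$, and let $\zeta>0$. Apply Lemma 2 with $H=2$ and large $m$, and consider instances with a single period. We obtain thresholds $t_i'$ and weights $\lambda$ with

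$$\sum_i\lambda_i\min\{c(t_i',x),2\}\le(1+g)\min\{x,1\}+\zeta\quad\text{for all }x\ge0 .$$

Put $t_i=\min\{t_i',1\}$, and order the indices so that these values are nondecreasing. For $x<1$, we have $c(t_i,x)=c(t_i',x)\le2$. Moreover, $c(t_i,1)=\min\{c(t_i',2),2\}$. Thus $\Delta(x)\le gx+\zeta$ on $[0,1]$, which we rewrite as

$$F(x)+g\le Q(x):=g+\zeta+\int_0^x(F(y)+g)\,dy .$$

Let $t_0=0$. Since $F$ is constant on $[t_{i-1},t_i)$, we get $Q(t_i)\le Q(t_{i-1})(1+t_i-t_{i-1})$. The inequality of arithmetic and geometric means now gives

$$1+g=F(t_K)+g\le Q(t_K)\le(g+\zeta)(1+1/K)^K .$$

Letting $\zeta\to0$ proves the claim. ∎

## 5 Generalization to Unbounded Advice

The error in Lemma 2 depends on $K$ only through $(\ln K)/m$. The number of algorithms may therefore grow with the length of the input.

**Definition 7 (Unbounded Advice).** Let $b$ be a nondecreasing function. A *$\gamma$-competitive algorithm with advice complexity $b$* consists of a constant $\alpha$ and, for every $T$, a set of at most $2^{b(T)}$ algorithms in $\mathcal C$ that satisfies (1) on all instances of length at most $T$.

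This includes the advice tape model of [6, 16], with the usual convention that every tape content yields a feasible algorithm.

**Theorem 6.** *Let $(\mathcal P,\mathcal C)$ be repeatable with overhead $\kappa$, and suppose that there is a $\gamma$-competitive algorithm with advice complexity $b$.*

*(a) If $\mathcal C$ is compact and $b(T)=o(T)$, then some probability distribution on $\mathcal C$ satisfies $\mathbf E[A(\delta)]\le\gamma\,\mathrm{Opt}(\delta)+(\gamma+1)\kappa$ for all $\delta$.*

*(b) Suppose that $b(T)=O(T^{1-\theta})$ for some $\theta\in(0,1]$, and that the costs of all algorithms in $\mathcal C$ are bounded by one polynomial in the input length. Then there is a constant $c$ such that, for every $T\ge2$, some $2^{b(T^c)}$-mixture has expected cost at most $\gamma\,\mathrm{Opt}(\delta)+(\gamma+1)\kappa+1$ on all $\delta$ of length at most $T$.*

*Proof.* For finite $n$, we apply Lemma 2 to the set of algorithms for length $m(n+\kappa)$. The last two terms of (4) add up to at most

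$$\frac\alpha m+H\sqrt{\frac{b(m(n+\kappa))}{m}}. \tag{6}$$

(a) Let $D$ be a finite set of instances, and let $\zeta>0$. Let $n$ bound the lengths of these instances, and let $H$ bound the costs of all algorithms in $\mathcal C$ on them. Since $b(T)=o(T)$, the expression (6) is at most $\zeta$ for large $m$. So some distribution with finite support satisfies the claim on $D$ up to an additive $\zeta$.

The Radon probability measures on the compact Hausdorff space $\mathcal C$ form a weak-\* compact set, and each expected cost is a continuous function on this set. The finite intersection argument from Theorem 1 gives the desired distribution.

(b) Take $n=T$, and let $H$ be the polynomial bound on the costs for length at most $T$. Then (6) is $O\bigl(1/m+H\sqrt{T+\kappa}\;m^{-\theta/2}\bigr)$. This is at most 1 for some $m$ that is polynomial in $T$. Choose the integer $c$ such that $m(T+\kappa)\le T^c$ for all $T\ge2$. ∎

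For finite metrical task systems, part (a) removes the $\varepsilon$ from Mikkelsen's conversion [22]. It also applies to the informed algorithms of Corollary 1, and so covers bandit feedback.

In part (b), the rounding from Theorem 3 gives ratio $(1+\varepsilon)\gamma$ with $b(T^c)+\lceil\log_2(1/\varepsilon)\rceil$ fair random bits, for $0<\varepsilon\le1$. The randomized algorithm must be told the length bound $T$. For example, $\log_2\log_2T+O(1)$ advice bits become $\log_2\log_2T+O(1)$ random bits for fixed $\varepsilon$.

## 6 Lower Bounds on the Advice Complexity

For general online problems, a single advice bit can change the ratio drastically. For the simple knapsack problem, it turns an unbounded ratio into 2 [7]. We now show that such jumps are impossible in our setting, and we determine exactly what is possible.

**Theorem 7.** *In the setting of Theorem 1 or Theorem 2, for all $K\ge1$,*

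$$\frac K{K+1}\,(a_K-1)\le a_{K+1}-1\le a_K-1. \tag{7}$$

*Conversely, every sequence of real numbers $a_1,a_2,\ldots\ge1$ that satisfies (7) is the sequence of optimal advice ratios of some bounded task system, possibly with infinitely many states and requests.*

*Proof.* The right inequality is clear. For the left one, take a $\gamma$-competitive $(K+1)$-mixture, delete its lightest member, and normalize the weights. Each remaining weight grows by a factor of at most $(K+1)/K$. Since every algorithm pays at least $\mathrm{Opt}$, the new mixture has ratio at most $1+\frac{K+1}K(\gamma-1)$. Now use $a_K\le r_K$ and $r_{K+1}=a_{K+1}$.

For the converse, let $g_K$ be the $K$th term of the given sequence minus 1. Then $g_K$ is nonincreasing and $Kg_K$ is nondecreasing. Consider $\mathcal T(L)$, where $X$ is the set of positive integers and the requests are the nonempty finite sets $y\subseteq X$. Let $L(x,y)=g_{|y|}$ if $x\in y$, and $L(x,y)=0$ otherwise. All values of $L$ are at most $g_1$.

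Against any $K$ algorithms, we always request a set of size $K$ that contains all their announcements. Each of them then pays at least $1+g_K$ per request. So $K$ advice values cannot achieve a ratio below $1+g_K$.

On the other hand, consider the uniform mixture of the constant algorithms $1,\dots,K$. Apart from its first transition, it pays at most

$$1+g_{|y|}\,\frac{\min\{|y|,K\}}K\le1+g_K$$

for a request $y$. Here we used $|y|\,g_{|y|}\le Kg_K$ for $|y|\le K$, and $g_{|y|}\le g_K$ for $|y|>K$. Hence the optimal ratio with $K$ advice values is exactly $1+g_K$. ∎

In particular, one advice bit can at most halve the excess over ratio 1. Every deterministic lower bound therefore yields a lower bound for advice.

**Corollary 2.** *In the setting of Theorem 1 or Theorem 2, every algorithm with $b$ advice bits has competitive ratio at least $1+(a_1-1)/2^b$.*

For the $k$-server problem on any finite metric space with more than $k$ points, we have $a_1\ge k$ [20], so the ratio is at least $1+(k-1)/2^b$. For metrical task systems on any $N$-point metric space with unrestricted tasks, the deterministic lower bound of $2N-1$ uses only tasks of bounded cost [8], so the ratio is at least $1+(2N-2)/2^b$. By Theorem 7, no stronger bound in terms of $a_1$ and $b$ holds for all bounded task systems.
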